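# UNIVERSALITY OF THRESHOLD-BASED GLOBAL GRAPH CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graphs are often embedded in hyperbolic and spherical spaces, and one would like to choose the curvature before computing an embedding. In this paper, we determine how the optimal threshold-based loss, i.e., the least number of misclassified node pairs, can depend on the curvature $c$ in the range $c<\pi^2/4$ where unit balls are smaller than hemispheres. In each dimension $d\ge2$, every upper semicontinuous step function with nonnegative integer values and finitely many breakpoints, at which $\cos\sqrt c$ is algebraic, is the exact loss curve of a connected graph. Conversely, every loss curve has this form, except possibly for its values at finitely many positive curvatures. We deduce that, if disconnected graphs are allowed, the optimal curvatures in finitely many dimensions can be placed independently in any negative intervals. We also prove that, in each fixed dimension $d\ge2$, deciding the sign of the optimal curvature is hard for the existential theory of the reals, even when an excess zero-one loss of $n^{-\varepsilon}$ is tolerated on $n$-node graphs.

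## 1 INTRODUCTION

The quality of a graph embedding depends on the geometry of the target space (Nickel & Kiela, 2017; Gu et al., 2019). To formalize the choice of geometry, Prokhorenkova et al. (2020) defined the *global curvature* of a graph as the set of curvatures minimizing a given loss in a given dimension. They asked whether it can be estimated without embedding the graph. For threshold-based losses, each curvature set they computed is a half-line $(-\infty,C)$ or the whole line. They also observed that the optimal curvature tends to become less negative in higher dimensions.

In this paper, we ask which functions of the curvature occur as the optimal loss of a graph. For the zero-one loss and $c<\pi^2/4$, we answer this question in every dimension $d\ge2$, up to the values at finitely many positive curvatures. Two elementary necessary conditions turn out to be sufficient (Theorem 3.1). In particular, any finite union of open intervals in this range whose endpoints have algebraic $\cos\sqrt c$ is the exact set of curvatures at which some connected graph embeds perfectly.

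The construction has two further consequences. First, no general law relates the optimal curvatures of different dimensions: for graphs that may be disconnected, finitely many of them can be placed in arbitrary negative intervals (Theorem 3.3). Second, the estimation problem has a negative answer in the worst case. Unless $\mathrm P=\exists\mathbb R$, which would imply $\mathrm P=\mathrm{NP}$, no polynomial-time estimator can tell whether the best space of a fixed dimension $d\ge2$ is strongly hyperbolic or spherical (Theorem 4.1).

All our results concern threshold-based losses. We make no claims about distortion.

## 2 BACKGROUND AND RELATED WORK

**Curvature estimators** Existing estimators use averaged Ollivier, Forman or sectional curvatures, or the growth of neighborhoods (Gu et al., 2019; Prokhorenkova et al., 2020; Weber, 2020). Prokhorenkova et al. (2020) give graphs on which particular estimators fail. Theorem 4.1 applies to all polynomial-time estimators at once.

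**Hyperbolic sphericity** The closest earlier work is by Bläsius et al. (2026), who study the least dimension in which a graph is an intersection graph of hyperbolic balls of a given radius. Changing the radius amounts to changing the curvature. They prove that increasing the radius costs at most one dimension. They also construct a graph that has two-dimensional representations for two radii but not for some radius between them, and suggest that arbitrarily many oscillations may be possible. Corollary 3.2 confirms this in every dimension $d\ge2$, with prescribed transition points.

**Universality and hardness** The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems reducible to the solvability of polynomial inequalities over the reals. Mnëv (1988) and Shor (1991) encode such inequalities by point configurations, using von Staudt's constructions followed by a perturbation that removes incidences. Recognition of unit ball graphs is $\exists\mathbb R$-hard in Euclidean space (Kang & Müller, 2012; McDiarmid & Müller, 2013) and in the hyperbolic plane with a free radius (Bieker et al., 2023). These reductions represent a hyperplane as the bisector of two nodes.

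We use all of these ideas. However, they do not distinguish between curvatures, since all spaces of constant curvature have the same local projective geometry. Our main new ingredient is a configuration whose projective coordinates determine the curvature, while its graph is the same for all $c<\pi^2/4$.

## 3 LOSS CURVES AND GLOBAL CURVATURE

### 3.1 DEFINITIONS

Let $M_c^d$ be the $d$-dimensional spherical, Euclidean or hyperbolic space of curvature $c$. Consider a graph $G$ on $n$ nodes and a map $f:V(G)\to M_c^d$. An *error* is an edge $uv$ with $\operatorname{dist}(f(u),f(v))>1$ or a non-edge with $\operatorname{dist}(f(u),f(v))\le1$. An embedding without errors is *perfect*. Let $E(G,d,c)$ be the least number of errors. The optimal zero-one loss and the global curvature are

$$L(G,d,c)=E(G,d,c)\Big/\binom n2,\qquad C_d(G)=\arg\min_{c\in\mathbb R}L(G,d,c).$$

Put $J=(-\infty,\pi^2/4)$ and $t=t(c)=\cos\sqrt c$, which means $\cosh\sqrt{-c}$ for $c<0$. Then $t$ maps $J$ bijectively onto $(0,\infty)$.

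A *step function* is a map $F:J\to\mathbb Z_{\ge0}$ that is locally constant outside finitely many points, at each of which $t$ is algebraic. It is *admissible* if it is also upper semicontinuous, i.e., all sets $\{F<k\}$ are open.

### 3.2 POSSIBLE LOSS CURVES

Our main result is the following theorem (the proof is in Appendix C.1).

**Theorem 3.1.** *Let $d\ge2$.*

*(a) For every graph $G$, the restriction of $E(G,d,\cdot)$ to $J$ is a step function, and it is upper semicontinuous at every $c\le0$. Hence it agrees with an admissible function outside a finite set of positive curvatures.*

*(b) For every admissible $F$ and every integer $K\ge\max F$, there is a connected graph $G$ such that*

$$E(G,d,c)=F(c)\ \text{ for } c\in J,\qquad E(G,d,c)>K\ \text{ for } c\notin J.$$

*Moreover, $E(G,d+1,c)=0$ for all $c\in J$.*

Taking $F=0$ on $U$ and $F=1$ elsewhere gives the next statement.

**Corollary 3.2.** *Let $d\ge2$, and let $U\subseteq J$ be a finite union of open intervals whose finite endpoints have algebraic $t$. There is a connected graph that embeds perfectly in $M_c^d$ exactly when $c\in U$, and in $M_c^{d+1}$ for all $c\in J$.*

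If $U$ is nonempty, it is therefore the global curvature of this graph for every threshold-based loss that is minimized exactly by perfect reconstruction.

The intuition is as follows. A tiny cluster of nodes looks Euclidean, and a node at distance about 1 from it cuts out a half-space. Two such nodes are adjacent when their normals make an angle smaller than $\alpha$, the angle of a unit equilateral triangle. This angle determines $c$. We mark several half-spaces by nodes of the cluster and show that the projective coordinates of the markers determine $\alpha$. A Mnëv-type construction then enforces the rule "if $F(c)\ge k$, a designated node lies inside the $k$-th designated simplex". By convexity of balls, each such inclusion costs one error.

### 3.3 EFFECT OF DIMENSION

The graphs of Theorem 3.1 embed perfectly with one extra dimension. This lets us prescribe several dimensions at once (see Appendix C.2).

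**Theorem 3.3.** *Let $F_2,\dots,F_D$ be admissible. There are a graph $G$, possibly disconnected, and integers $K_2,\dots,K_D$ such that*

$$E(G,d,c)=K_d+F_d(c)$$

*for $2\le d\le D$ and all but finitely many $c\le0$. Moreover, for any nonempty open intervals $U_2,\dots,U_D\subset(-\infty,0)$, some graph satisfies $C_d(G)\subseteq U_d$ for $2\le d\le D$.*

For example, the optimal curvature can become more negative with each added dimension up to $D$, or alternate between about $-0.01$ and about $-100$.

## 4 ESTIMATING GLOBAL CURVATURE

Call a curvature *$\eta$-optimal* if its zero-one loss exceeds $\min_cL(G,d,c)$ by at most $\eta$. The following theorem is proved in Appendix C.3.

**Theorem 4.1.** *Fix $d\ge2$, $\varepsilon>0$ and disjoint nonempty open intervals $U,U'\subset J$. Given a connected graph on $n$ nodes, it is $\exists\mathbb R$-hard to distinguish the case where all $n^{-\varepsilon}$-optimal curvatures lie in $U$ from the case where they all lie in $U'$.*

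One may take $U=(-\infty,-100)$ and $U'=(2,2.1)$. The estimator is not asked to produce an embedding or to evaluate the loss.

The tolerance $n^{-\varepsilon}$ cannot be replaced by a constant. This follows quickly from known results on dense graphs (see Appendix C.4).

**Proposition 4.2.** *For every $d$ and $\eta>0$ there is an $s$ with the following property. If $S$ is a uniformly random set of $s$ nodes of a graph $G$ with at least $s$ nodes, then with probability at least $1-\eta$ we have $|L(G[S],d,c)-L(G,d,c)|\le\eta$ for all $c$.*

## 5 CONCLUSION

We described the possible zero-one loss curves for $c<\pi^2/4$ in every dimension $d\ge2$, up to their values at finitely many positive curvatures. We also showed that locating the optimal curvature is $\exists\mathbb R$-hard. Guarantees for efficient estimators therefore require assumptions on the graph or a coarse tolerance. Our graphs are dense and specially constructed. It would be interesting to know whether similar results hold for sparse graphs and for distortion.

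## A GEOMETRY OF THE UNIT THRESHOLD

Let $c\in J$, and define $\alpha\in(0,\pi/2)$ by $\cos\alpha=t/(1+t)$. The map $c\mapsto\alpha$ is a homeomorphism from $J$ onto $(0,\pi/2)$.

**Law of cosines** Fix an origin in $M_c^d$. To the point at distance $r$ in the unit direction $u$, assign

$$X=\frac{\sin(\sqrt c\,r)}{\sin\sqrt c}\,u,\qquad H=\frac{1-\cos(\sqrt c\,r)}{1-t},\qquad b=H-1.$$

For $c=0$ this means $X=ru$ and $H=r^2$. Note that $b>0$ exactly when $r>1$. These coordinates identify $M_c^d$ with the set of $(X,b)$ satisfying $b\ge-1$ and

$$|X|^2=1+\frac{2t}{1+t}\,b+\frac{t-1}{t+1}\,b^2.\tag{1}$$

By the law of cosines, two points are within distance 1 if and only if $H+H'+(t-1)HH'-(1+t)\langle X,X'\rangle\le1$. Equivalently,

$$|X-X'|^2-\frac{t-1}{t+1}(b-b')^2\le\frac2{1+t}=2-2\cos\alpha.\tag{2}$$

**Projective chart** Put $C=\cos(\sqrt c\,r)=1+(t-1)H$. Where $C>0$, which includes the unit ball about the origin, let $y=(1+t)X/C$. Up to scale, this is the Klein, Euclidean or gnomonic chart. Geodesics are straight in it, and unit balls meet it in convex sets. Dividing the law of cosines by $C$, we see that $y$ is within distance 1 of $(X',b')$ if and only if

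$$\langle y,X'\rangle-b'\ge e(y),\qquad\text{where } e(y)=tH/C\ge0.\tag{3}$$

Near the origin, $e(y)=O(|y|^2)$.

If $y$ and $y'$ are within distance 1 of the origin and of each other, then

$$\langle y,y'\rangle\ge-9.\tag{4}$$

Indeed, for $t\ge1/2$ we have $|y|,|y'|\le(1+t)/t\le3$. For $t<1/2$, the cosine of the angular distance between the two points on the sphere is $CC'\bigl(1+\frac{1-t}{1+t}\langle y,y'\rangle\bigr)>0$, so $\langle y,y'\rangle>-3$.

**Lemma A.1.** *Take finitely many points and half-spaces in $\mathbb R^d$, with no point on a boundary and no two inner normals at angle exactly $\alpha$. Join all points to each other, each point to the half-spaces containing it, and two half-spaces if their normals make an angle less than $\alpha$. The resulting graph embeds perfectly in $M_c^d$.*

*Proof.* Put a point $p$ at chart position $\epsilon p$. Represent a half-space $\langle p,\xi\rangle>b_0$, $|\xi|=1$, by the point in direction $\xi$ with $b=\epsilon b_0$. Its coordinate $X$ tends to $\xi$ as $\epsilon\to0$. For small $\epsilon$, Equations 2 and 3 give the required adjacencies. ∎

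## B TWO AUXILIARY CONSTRUCTIONS

Fix $d\ge2$ and an integer $K\ge0$. A *frame* in $\mathbb R^d$ consists of the vertices $v_0,\dots,v_d$ of a simplex and an interior point $v_*$. If $\beta_i$ are the barycentric coordinates, the *coordinate map* of the frame is

$$\chi(p)=\left(\frac{\beta_r(p)/\beta_r(v_*)}{\beta_0(p)/\beta_0(v_*)}\right)_{r=1}^d.$$

It maps the open simplex projectively onto $\mathbb R_{>0}^d$ and preserves convex hulls.

### B.1 MEASURING CURVATURE BY PROJECTIVE COORDINATES

**Directions** Let $m=\binom d2$ and $\nu(\phi)=e_1\sin\phi+e_d\cos\phi$. Given $c\in J$, choose

$$0<\phi_1<\dots<\phi_{3m}<\alpha/8<\psi_1<\dots<\psi_K<\alpha/4.$$

Take a basis of $\mathbb R^d$ very close to $d$ pairwise independent vectors of the $(e_1,e_d)$-plane. Its pairs span $m$ planes close to that plane, whose bivectors form a basis of $\Lambda^2\mathbb R^d$. Let $R_{3i-2}=R_{3i-1}=R_{3i}$ be a rotation taking the $(e_1,e_d)$-plane to the $i$-th plane. These rotations can be taken as close to the identity as needed. Define

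$$\xi_j^\pm=R_j\,\nu(\phi_j\pm\alpha/2)\quad(1\le j\le3m),\qquad \eta_k=\nu(\psi_k)\quad(1\le k\le K).$$

**Markers** The set $I$ of *markers* consists of an origin $o$, an *apex*, and $d$ *pins* for each of these directions. Each marker $a$ has a *model position* $p_a$. The origin is at $0$ and the apex is at $e_d$.

The pins of a direction $\xi$ lie in $\xi^\perp$. Their last $d-1$ coordinates are fixed independently of $c$ and form a simplex in $\mathbb R^{d-1}$ with $0$ in its interior. The first coordinate is then determined, since $\xi_1\ne0$. We make these choices so that the *heights* $h_a=\langle p_a,e_d\rangle$, $a\in I$, are distinct.

If $p\perp\nu(\phi)$ has height $h$, then

$$\langle p,\nu(\phi')\rangle=h\sin(\phi-\phi')/\sin\phi.$$

Hence, for rotations close enough to the identity, the inner product of a pin with any other of our directions has a nonzero sign that does not depend on $c$.

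**Consistent placements** For each $j$ introduce three *probes* $q_j,q_j',q_j''$. The direction of $q_j$ is $\xi_j^-$, and that of $q_j'$ and $q_j''$ is $\xi_j^+$. Place the nodes $v_0,\dots,v_d,v_*$, the markers and the probes in $M_{c'}^d$, where $c'\in J$. The placement is *consistent* if:

- the nodes $v_0,\dots,v_d,v_*$ and the markers are pairwise within distance 1;
- in the chart centered at $o$, the nodes $v_0,\dots,v_d,v_*$ form a frame whose open simplex contains the markers;
- each probe is within distance 1 of the apex and of the pins of its direction, but not of $o$;
- $\operatorname{dist}(q_j,q_j')\le1<\operatorname{dist}(q_j,q_j'')$ for all $j$.

Its *reading* $x\in(\mathbb R^d)^I$ lists the coordinates of the markers in this frame. These definitions do not refer to the model positions.

**Lemma B.1.** *Let $p=(p_a)$ be model positions for $c\in J$, and let $\chi$ be the coordinate map of a frame whose open simplex contains them. If a sequence of consistent placements with curvatures $c'\in J$ has readings tending to $\chi(p)$, then $c'\to c$.*

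*Proof.* We suppress the sequence index, and $o(1)$ refers to this sequence. Let $\alpha'$ correspond to $c'$. If $x$ is the reading, put $p_a'=\chi^{-1}(x_a)$, so $p_a'\to p_a$.

*Step 1: the projective map.* Let $y_i$ be the chart position of $v_i$. The map from the fixed simplex to the chart that preserves frame coordinates has the form

$$T(p)=\frac{\sum_i\mu_i\beta_i(p)y_i}{\omega(p)},\qquad\omega(p)=\sum_i\mu_i\beta_i(p),\qquad\mu_i>0,\quad\sum_i\mu_i=1.$$

On the convex hull of the $p_a'$, all $\beta_i$, and hence $\omega$, are bounded below by a positive constant. Since $T(p_o')=0$, Equation 4 gives

$$0=\Bigl|\sum_i\mu_i\beta_i(p_o')y_i\Bigr|^2\ge\sum_i\mu_i^2\beta_i(p_o')^2|y_i|^2-9.$$

So the vectors $\mu_iy_i$ are bounded. Thus $T(p)=B(p-p_o')/\omega(p)$, where the matrices $B$ are invertible and bounded.

*Step 2: directions of probes.* Let $q$ be a probe with direction $\xi$ and coordinates $(X_q,b_q)$. Consistency gives $b_q>0$. By Equation 3, $\langle y,X_q\rangle>0$ at its pins and at the apex. Put

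$$\zeta_q=B^{\mathsf T}X_q/|B^{\mathsf T}X_q|.$$

Every limit point of $\zeta_q$ has nonnegative inner product with the model pins of $\xi$ and with $e_d$. These pins positively span $\xi^\perp$, and $\langle\xi,e_d\rangle>0$. Therefore $\zeta_q\to\xi$.

*Step 3: adjacency is an angle condition.* Let $\{q,\tilde q\}$ be $\{q_j,q_j'\}$ or $\{q_j,q_j''\}$, with directions $\xi,\tilde\xi$. The convex hull of the model pins of $\xi$ contains arbitrarily small $p$ with $\langle p,\tilde\xi\rangle<0$. Apply $T$ to the same convex combination of the $p_a'$. The resulting point $y$ lies in the unit ball of $q$, by convexity. Eventually $|y|=O(|p|)$ by Step 1 and $\langle y,X_{\tilde q}\rangle<0$ by Step 2. Letting $p\to0$ slowly, we obtain points $y\to0$ with

$$\langle y,X_q\rangle-b_q\ge e(y)>\langle y,X_{\tilde q}\rangle-b_{\tilde q}.$$

The same holds with $q$ and $\tilde q$ exchanged. Consequently,

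$$0<b_q\le o(1)|X_q|,\qquad|b_q-b_{\tilde q}|\le o(1)|X_q-X_{\tilde q}|.$$

Equation 1 gives $|X_q|\le1+b_q$, so $b_q\to0$ and $|X_q|\to1$, and likewise for $\tilde q$. It also gives $|X_q|-|X_{\tilde q}|=O(|b_q-b_{\tilde q}|)$. These bounds are uniform in the curvature, because the coefficients in Equations 1 and 2 are bounded.

The left side of Equation 2 is therefore $(1+o(1))(2-2\cos\theta)$, where $\theta$ is the angle between $X_q$ and $X_{\tilde q}$. Since $\alpha'<\pi/2$, we get

$$\angle(X_{q_j},X_{q_j'})\le(1+o(1))\alpha',\qquad\angle(X_{q_j},X_{q_j''})\ge(1-o(1))\alpha'.$$

Let $A=B^{-\mathsf T}/\|B^{-\mathsf T}\|$, so that $X_q$ is a positive multiple of $A\zeta_q$. Put $\zeta_j^-=\zeta_{q_j}$. By continuity, the segment between $\zeta_{q_j'}$ and $\zeta_{q_j''}$ contains a vector $\zeta_j^+$ such that

$$\angle(A\zeta_j^-,A\zeta_j^+)=(1+o(1))\alpha',\qquad\zeta_j^\pm\to\xi_j^\pm.\tag{5}$$

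*Step 4: passing to the limit.* Put $N=\Lambda^2A/\sin\alpha'$. By Equation 5,

$$|N(\zeta_j^-\wedge\zeta_j^+)|=(1+o(1))\,|A\zeta_j^-|\,|A\zeta_j^+|.$$

The bivectors $\xi_j^-\wedge\xi_j^+$ span $\Lambda^2\mathbb R^d$, so $N$ is bounded. From any subsequence, extract one along which $A\to A_0$, $N\to N_0$ and $\alpha'\to\alpha_0\in[0,\pi/2]$. Then

$$\langle A_0\xi_j^-,A_0\xi_j^+\rangle=\cos\alpha_0\,|A_0\xi_j^-|\,|A_0\xi_j^+|=\cos\alpha_0\,|N_0(\xi_j^-\wedge\xi_j^+)|.\tag{6}$$

Since $\|A_0\|=1$, the map $A_0$ is nonzero on one of the $m$ planes. The three indices $j$ of this plane have the same bivector, so the left side of Equation 6 is the same for all three.

Split the form $\langle A_0\,\cdot,A_0\,\cdot\rangle$ on this plane into its scalar and traceless parts. The left side of Equation 6 becomes

$$a\cos\alpha+a'\cos2\phi_j+a''\sin2\phi_j,$$

where $a>0$ is the scalar part and $(a',a'')$ describes the traceless part. Three distinct points of a circle are not collinear, so $a'=a''=0$. The first equality in Equation 6 now reads $a\cos\alpha=a\cos\alpha_0$. Hence $\alpha_0=\alpha$, and so $c'\to c$. ∎

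### B.2 ENCODING POLYNOMIAL INEQUALITIES

A *pattern* is a matrix with entries in $\{+,-,0\}$. A *realization* assigns affine functions on $\mathbb R^d$ to its rows and points to its columns so that the values have the given signs. We call the columns *points*. We need a version of the Mnëv–Shor construction that controls the position of the whole configuration.

**Lemma B.2.** *Let $\mathcal P$ be a finite set of integer polynomials in $x\in(\mathbb R^d)^I$ and auxiliary variables $\lambda$. There are a pattern without zeros, whose points include the markers and $v_0,\dots,v_d,v_*$, and the following reference data:*

- *for each non-marker point $v$, a position $\bar y_v\in\mathbb R^d$ with no zero coordinate, such that $v_0,\dots,v_d,v_*$ form a frame whose open simplex contains $0$;*
- *for each row, an affine function strictly increasing along $e_d$.*

*If $\chi$ is the coordinate map of the reference frame, then:*

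*(i) In every realization, $v_0,\dots,v_d,v_*$ form a frame whose open simplex contains the markers. Their coordinates $x$ satisfy $P(x,\lambda)>0$ for some $\lambda$ and all $P\in\mathcal P$.*

*(ii) Suppose that, as $\delta\downarrow0$, marker positions $y^\delta$ and vectors $\lambda^\delta$ satisfy $y_a^\delta/\delta\to h_ae_d$, $\lambda^\delta\to0$, and $P(\chi(y^\delta),\lambda^\delta)>0$ for all $P\in\mathcal P$. Then for small $\delta$ the positions $y^\delta$ extend to realizations whose other points and functions converge to the reference data.*

*For fixed $d$ and $K$, bounded degrees and coefficients written in unary, the pattern and the reference data can be computed in polynomial time.*

*Proof.* The *base* is the assignment with $\lambda=0$ and all markers at $x^*=(2,3,\dots,d+1)$. We will have $\chi(0)=x^*$. If some $P$ is negative at the base, then (ii) is vacuous and any unrealizable pattern will do. So assume that all $P\in\mathcal P$ are nonnegative there.

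*Step 1: a computation with distinct values.* Use as *variables* the coordinates $x_{a,r}$ and the numbers $\lambda_i+d+1+i$, $i\ge1$. All exceed 1 at the base. Write $P=\sum_{j=1}^s\pm m_j$, where $s\ge1$ and the $m_j$ are monomials in these variables. Take fresh parameters $z,\rho_1,\dots,\rho_s$ for each $P$.

Starting from $z$, perform the following round for $j=1,\dots,s$: add $\rho_j$; divide by the factors of $m_j$ one at a time; add $\pm1$; multiply by the same factors in reverse order. Finally, subtract $\rho_1,\dots,\rho_s$ in this order. The last value is $z+P$.

At the base, regard all computed values as affine functions of the parameters. In round $j$ they are $Z/m'$ and $(Z\pm m_j)/m'$, where $Z=z+\rho_1+\dots+\rho_j+\text{const}$ and $m'$ runs through the strictly increasing partial products of $m_j$. These functions are distinct. Different rounds and different final subtractions involve different sets of the $\rho_j$.

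Fix generic positive parameters. Then at the base the numbers $0,1,-1/d$, the variables, the parameters and the computed values are pairwise distinct, except for two kinds of *ties*: $x_{a,r}=x_{a',r}$, and possibly $z=z+P$.

*Step 2: a pattern with zeros.* In projective space with coordinates $[x_0:\dots:x_d]$, list the following elements in order.

1. The coordinate points $v_0,\dots,v_d$, the point $v_*=[1:\dots:1]$, and the markers $[1:x_a]$.
2. The hyperplanes $x_i=0$, through the $v_j$ with $j\ne i$. The hyperplanes $x_r=x_{r+1}$, $1\le r<d$, through $v_*$ and the $v_j$ with $j\ne r,r+1$. The hyperplanes $x_r=x_{a,r}x_0$, through the marker $a$ and the $v_j$ with $j\ne0,r$.
3. Points on the *axis* $\ell=\{x_1=\dots=x_d\}$, where $[1:w:\dots:w]$ represents the number $w$, so that $v_0=0$ and $v_*=1$. We add the points $\infty$ and $x_{a,r}$, cut out by the hyperplanes above, and free points for the other variables and the parameters.
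4. For each arithmetic operation, the following von Staudt construction in the plane $\Pi=\{x_2=\dots=x_d\}$, which is the whole space if $d=2$.

Let $(A,A')$ be $(\infty,\infty)$ or $(0,\infty)$, and let $B,B',C$ be three other distinct points of $\ell$. Choose $Q_1\in\Pi\setminus\ell$, draw $Q_1A$, and choose another point $Q_2\notin\ell$ on it. Then construct successively

$$Q_3=Q_1B\cap Q_2C,\qquad Q_4=Q_3A'\cap Q_2B',\qquad C'=Q_1Q_4\cap\ell.$$

Each line is represented by a hyperplane through its two defining points that does not contain $\Pi$.

The points $Q_1,\dots,Q_4$ lie off $\ell$, and no three are collinear. Desargues' involution theorem says that the three pairs of opposite sides of any such quadrangle meet $\ell$ in pairs of one projective involution. Here the pairs are $(A,A')$, $(B,B')$ and $(C,C')$. Thus $C'=B+B'-C$ in the first case and $C'=BB'/C$ in the second. Using $0$ or $1$ as $B'$ or $C$ gives all four operations.

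We first carry this out at the base. The projective maps of $\Pi$ fixing $\ell$ pointwise form a connected group. It is transitive on the points off $\ell$, and on the lines other than $\ell$ through any given point of $\ell$. Applying a generic such map to each new quadrangle, we make its vertices avoid $\sum_ix_i=0$ and all earlier hyperplanes not containing $\Pi$. We also make its sides avoid all earlier points off $\ell$. The hyperplanes representing the sides are chosen to avoid all listed points off $\Pi$.

Now the only incidences are the defining ones and those caused by ties. The latter occur between a hyperplane crossing $\ell$ at a point and an axis point tied with it, or between $x_r=x_{a,r}x_0$ and another marker. Each element has at most $d$ defining incidences with earlier elements, and those elements are linearly independent. Hence, when the markers and $\lambda$ move slightly, the configuration can follow continuously, keeping its defining incidences, its frame and its parameters.

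Work in the affine chart $\sum_ix_i=1$, which contains all listed points. No non-marker point equals $x^*$. Choose generic affine coordinates $y$ with origin $x^*$, so that at the base no non-marker point has a zero coordinate and no hyperplane is parallel to $e_d$. Orient all hyperplanes along $e_d$. These are the reference data.

In particular, $\kappa_r=\partial\chi_r/\partial y_d(0)\ne0$. Under the hypothesis of (ii), the numbers $x_{a,r}$, $a\in I$, are eventually ordered as the distinct numbers $\kappa_rh_a$, and $z<z+P$. Near the base, these orders determine the signs at all tied incidences. Define the pattern by zeros at the defining incidences, these signs at the ties, and the base signs elsewhere. It satisfies (ii).

It also satisfies (i). In any realization, the rows $x_i=0$ force $v_0,\dots,v_d$ to span a simplex with $v_*$ and the markers inside. The hyperplanes of item 2 are then determined by their zeros, and the points of item 3 have their stated meaning. The signs force each quadrangle to be nondegenerate, with vertices in $\Pi\setminus\ell$, so every operation is performed correctly. Finally, $z$ and $z+P$ lie in the simplex, and a hyperplane crossing $\ell$ at $z$ has $z+P$ and $\infty$ on the same side. Therefore $P>0$.

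*Step 3: removing zeros.* Process the elements in reverse order. When an element is reached, its only zeros are against $k\le d$ earlier elements. Replace it by $2^k$ copies, having all possible signs in these $k$ positions and its original signs elsewhere.

In a realization of the new pattern, the $k$ relevant values of the copies give one vector in each open orthant of $\mathbb R^k$. Some convex combination of these vectors is zero. The same combination of the copies realizes the original element, so (i) is preserved.

Conversely, in the realizations constructed for (ii), the $k$ earlier elements are independent. Arbitrarily small perturbations of the original element then realize all copies. Thus (ii) is preserved if each copy inherits the reference data of its original. The elements of item 1 have $k=0$ and are unchanged.

*Running time.* Step 1 has polynomial length, and Step 3 multiplies the number of elements by at most $2^d$. The generic choices can be made a bounded number of variables at a time. Each must avoid polynomially many proper algebraic subsets of bounded degree, so it can be found in an integer grid of polynomial size. Each quadrangle is computed from these integers and five axis values, so all numbers have polynomial bit length. ∎

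## C PROOFS OF THE MAIN RESULTS

### C.1 PROOF OF THEOREM 3.1 (POSSIBLE LOSS CURVES)

**Part (a)** By Equations 1 and 2 and the Tarski–Seidenberg theorem, each set $\{t(c):c\in J,\ E(G,d,c)\le k\}$ is semialgebraic over $\mathbb Q$. Since $E$ takes finitely many values, it is a step function.

For $c\le0$, contract an optimal embedding radially towards the origin by a factor slightly below 1. This strictly decreases all positive distances. The errors remain the same, and now no distance equals 1. The same polar coordinates give the same errors at all nearby curvatures, which proves upper semicontinuity.

**Part (b): the inequalities** The set of pairs $(x,t(c'))$, where $x$ is the reading of a consistent placement with curvature $c'$, is semialgebraic over $\mathbb Q$. For $1\le k\le K$, define two open sets in $(\mathbb R^d)^I$, also semialgebraic over $\mathbb Q$:

- $W_k$ is the complement of the closure of the set of all readings with $F(c')\ge k$;
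- $Y_k$ is the set of $x$ such that $x_o$ is interior to the simplex spanned by the apex and the pins of $\eta_k$.

Put

$$O_F=\bigcap_{k=1}^K(W_k\cup Y_k).$$

Say that $\mathcal P$ *describes* $O_F$ if the inequalities $P(x,\lambda)>0$, $P\in\mathcal P$, have no solution $\lambda$ when $x\notin O_F$, and arbitrarily small solutions when $x\in O_F$.

Such a family exists. By the finiteness theorem (Prestel & Delzell, 2001, Section 2.4), an open set that is semialgebraic over $\mathbb Q$ is a finite union of finite intersections of sets $\{Q>0\}$, where the $Q$ are integer polynomials. Rewrite this as a conjunction of clauses. Replace each clause $\bigvee_i(Q_i>0)$ by the inequalities $\lambda_i>0$ and $\sum_i\lambda_iQ_i>0$ in fresh variables.

Apply Lemma B.2 to any family describing $O_F$.

**The graph** The nodes are the points of the pattern and the following *walls*, each with a direction:

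- two walls $g^\pm$ for each row $g$, with directions $\pm e_d$;
- the probes;
- *switches* $s_1,\dots,s_K$, with directions $\eta_k$;
- $2d$ *guards*, with directions $\pm e_2,\dots,\pm e_d$ and $\nu(\pm\gamma)$, where $\alpha<\gamma<\min(9\alpha/8,\pi/2)$.

The edges are as follows.

1. The points form a clique.
2. The wall $g^\pm$ is joined to the points with sign $\pm$ in row $g$.
3. A probe or switch with direction $\xi$ is joined to the pins of $\xi$ and to all markers with $\langle p_a,\xi\rangle>0$. In particular, it is not joined to $o$. Guards are joined to no markers.
4. A probe, a switch or a guard $\nu(\pm\gamma)$, with direction $\xi$, is joined to a non-marker point $v$ when $\xi_1\bar y_{v,1}>0$. The guard $\pm e_i$ is joined to $v$ when $\pm\bar y_{v,i}>0$.
5. Two walls are joined when their directions make an angle less than $\alpha$. In addition, $q_j$ is joined to $q_j'$.

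This graph does not depend on $c$, provided the rotations are close enough to the identity. For item 3 this was shown in Appendix B.1, and for item 4 the signs of $\xi_1$ are fixed. For item 5, the angles are as follows:

- The angle between $\xi_i^-$ and $\xi_j^+$ is below, equal to or above $\alpha$ according as $j<i$, $j=i$ or $j>i$.
- All other angles among the $\xi_j^\pm$, the $\eta_k$ and $e_d$ are below $\alpha$.
- The angles from $\nu(\gamma)$ to the $\xi_j^+$ and $\eta_k$, and from $\nu(-\gamma)$ to the $\xi_j^-$, are below $\alpha$.
- All remaining angles between distinct directions exceed $\alpha$.

The graph is connected. Probes and switches are joined to the apex, and $g^\pm$ is joined to the guard $\pm e_d$. Each guard is joined to some $v_i$, because $0$ is inside the reference simplex.

To obtain $G$, replace every node except $o$ and the switches by a clique of $2K+1$ copies with the same neighbors.

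**Lower bound** Consider an embedding of $G$ in $M_c^d$, $c\in\mathbb R$, with at most $K$ errors. For each replaced node, choose a copy involved in no error.

The guards and $o$ are then $2d+1\ge d+3$ points at pairwise distances greater than 1. If $c\ge\pi^2/4$, they give vectors in $\mathbb R^{d+1}$ with pairwise negative inner products. There are at most $d+2$ such vectors, so $c\in J$.

Use the chart centered at $o$. By Equation 3, the affine functions

$$y\mapsto\langle y,X_{g^+}-X_{g^-}\rangle-(b_{g^+}-b_{g^-})$$

and the embedded points realize the pattern. By Lemma B.2(i), the placement is consistent and its reading $x$ lies in $O_F$.

For $k\le F(c)$ we have $x\notin W_k$ by definition, so $x\in Y_k$. The unit ball about $s_k$ contains the apex and the pins of $\eta_k$. By convexity it contains $o$, so $\{o,s_k\}$ is an error. Thus $E(G,d,c)\ge F(c)$ on $J$, and $E(G,d,c)>K$ outside $J$.

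**Upper bound** Fix $c\in J$. Take the rotations so close to the identity that, in addition, $\sum_{i<d}\xi_i\bar y_{v,i}$ has the sign of $\xi_1\bar y_{v,1}$ for all probe directions $\xi$ and non-marker points $v$. Let

$$S_\delta=\operatorname{diag}(\delta^2,\dots,\delta^2,\delta).$$

For small $\delta$, the map $\chi\circ S_\delta$ is the coordinate map of a frame whose open simplex contains the model positions $p$. Since $\{F<k\}$ is open, Lemma B.1 shows that $\chi(S_\delta p)\in W_k$ for every $k>F(c)$.

For $\sigma>0$, obtain $p^\sigma$ from $p$ by moving the pins of $\eta_k$, $k\le F(c)$, by $-\sigma e_d$, and all other pins by $\sigma e_d$. For $k\le F(c)$, the origin is now interior to the simplex spanned by the apex and the pins of $\eta_k$. As the $W_k$ are open, we can choose $\sigma=\sigma(\delta)\to0$ such that $\chi(S_\delta p^\sigma)\in O_F$.

Lemma B.2(ii) extends $S_\delta p^\sigma$ to a realization. Transform it by $S_\delta^{-1}$. Then:

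- the markers are at $p^\sigma$;
- the normal directions of all rows tend to $e_d$;
- a non-marker point $v$ has coordinates $\delta^{-2}(\bar y_{v,i}+o(1))$ for $i<d$, and $\delta^{-1}(\bar y_{v,d}+o(1))$.

Assign half-spaces to the walls as follows, with $\xi$ denoting the direction of the wall:

| Wall | Half-space |
|---|---|
| $g^\pm$ | the side of row $g$ with sign $\pm$ |
| probe, or $s_k$ with $k>F(c)$ | $\langle y-\frac\sigma2e_d,\xi\rangle>0$ |
| $s_k$ with $k\le F(c)$ | $\langle y+2\sigma e_d,\xi\rangle>0$ |
| guard | $\langle y,\xi\rangle>1+\max_a\lVert p_a\rVert$ |

For small $\delta$, no point lies on a boundary. The containments agree with items 2–4, except that $o$ lies in the half-spaces of $s_1,\dots,s_{F(c)}$. The angles agree strictly with item 5, except that $q_j'$ and $q_j''$ are at angle exactly $\alpha$ from $q_j$.

Tilt the normal of $q_j'$ slightly towards $\xi_j^-$, and that of $q_j''$ slightly away from it, preserving all strict inequalities. Apply Lemma A.1 and put all copies of a node at the same place. This embeds $G$ with exactly $F(c)$ errors.

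**One more dimension** Extend these half-spaces to $\mathbb R^{d+1}$ by the same inequalities, with all points at $y_{d+1}=0$. For $k\le F(c)$, subtract $\tau y_{d+1}$ from the left side of the inequality of $s_k$. A small $\tau>0$ preserves all angle comparisons. Now move $o$ far along $e_{d+1}$. This removes the errors and changes no other containment. Lemma A.1 gives $E(G,d+1,c)=0$. ∎

### C.2 PROOF OF THEOREM 3.3 (EFFECT OF DIMENSION)

We construct $G_D,\dots,G_2$ in this order. Given the $G_i$ with $i>d$, put

$$R_d(c)=\sum_{i>d}E(G_i,d,c),\qquad K_d=\max_JR_d.$$

By Theorem 3.1(a), $K_d+F_d-R_d$ is a step function. Raise its value at each breakpoint to the maximum of that value and the one-sided limits. This gives an admissible function $F_d'$. Let $G_d$ be given by Theorem 3.1(b) for $F_d'$ and $K=K_d+\max F_d$.

Let $G$ be the disjoint union of the $G_i$. Then $E(G,d,c)\ge\sum_iE(G_i,d,c)$. Equality holds for $c\le0$, since the components can be placed far apart.

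On $J$ the terms with $i<d$ vanish, so the sum equals $F_d'+R_d$. This is at least $K_d+F_d$, with equality outside a finite set, which proves the first claim. Outside $J$, the sum exceeds $K_d+\max F_d$.

For the second claim, take $F_d=0$ on an open subinterval of $U_d$ whose endpoints have algebraic $t$, and $F_d=1$ elsewhere. The minimum of $E(G,d,\cdot)$ is then $K_d$, and it is attained only in $U_d$. ∎

### C.3 PROOF OF THEOREM 4.1 (HARDNESS OF ESTIMATION)

Shrink $U$ and $U'$ so that their endpoints have algebraic $t$. Let $F_1$ equal 1 on $U'$ and 2 elsewhere. Let $F_0$ equal 0 on $U$ and $F_1$ elsewhere. Take $K=2$. Since $F_0\le F_1$, we have $O_{F_1}\subseteq O_{F_0}$. Both sets have fixed descriptions by clauses of strict inequalities.

It is $\exists\mathbb R$-hard to decide whether there are points in the plane with prescribed nonzero orientations of all triples (Mnëv, 1988; Shor, 1991). An instance is a conjunction $\Psi(\lambda')$ of strict homogeneous quadratic inequalities of bounded size. If it has a solution, it has arbitrarily small ones. Consider the condition

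$$x\in O_{F_0}\quad\text{and}\quad\bigl(x\in O_{F_1}\ \text{ or }\ \Psi(\lambda')\bigr).$$

It is a conjunction of $O(|\Psi|)$ clauses of bounded size. Convert these into a family $\mathcal P$ as in Appendix C.1. This family describes $O_{F_0}$ if $\Psi$ is satisfiable and $O_{F_1}$ otherwise.

The graph $G$ of Appendix C.1 is computed from $\mathcal P$ alone, in polynomial time by Lemma B.2. Its loss curve is $F_0$ or $F_1$, respectively. Thus $C_d(G)=U$ if $\Psi$ is satisfiable, and $C_d(G)=U'$ otherwise.

Let $G$ have $n_0$ nodes. Replace each node by a clique of $T=n_0^{\lceil2/\varepsilon\rceil}$ copies, obtaining a connected graph $G'$ on $n=Tn_0$ nodes. We claim that

$$E(G',d,c)=T^2E(G,d,c).$$

Placing copies together gives the upper bound. For the lower bound, choose one copy of each node uniformly and independently. The chosen copies span at least $E(G,d,c)$ errors, and each pair of copies of different nodes is chosen with probability $T^{-2}$.

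Every non-optimal curvature of $G'$ therefore has excess loss at least $T^2/\binom n2>n_0^{-2}\ge n^{-\varepsilon}$. So the $n^{-\varepsilon}$-optimal curvatures form exactly $U$ or exactly $U'$. ∎

### C.4 PROOF OF PROPOSITION 4.2 (ESTIMATION FROM A SAMPLE)

The unit threshold in $M_c^d$ is given by one quadratic inequality on pairs of points of $\mathbb R^{d+1}$. The semialgebraic regularity lemma (Fox et al., 2016) therefore gives a number $k=k(d,\eta)$, independent of $c$, with the following property. Any finite family of points splits into at most $k$ parts so that all but an $\eta/4$ fraction of the pairs lie between two parts that are completely joined or not joined at all. Collapsing each part to one of its points changes the loss by at most $\eta/4$.

For a graph $H$, let $\rho_H(G)$ be the least fraction of errors of a map $V(G)\to V(H)$, where equal images count as adjacent. Let $\mathcal H_c$ be the set of graphs on at most $k$ nodes that embed perfectly in $M_c^d$. For every $G$ and $c$, we obtain

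$$0\le\min_{H\in\mathcal H_c}\rho_H(G)-L(G,d,c)\le\eta/4.$$

For fixed $H$, the fraction of errors of a map is a Lipschitz function of the relative sizes of its fibers and the normalized numbers of edges within and between them. For large $s$, the set of attainable values of these quantities for $G[S]$ is arbitrarily close in Hausdorff distance to that for $G$, with probability arbitrarily close to 1, uniformly in $G$ (Borgs et al., 2012).

There are finitely many $H$. Hence, for large $s$, with probability at least $1-\eta$ we have $|\rho_H(G[S])-\rho_H(G)|\le\eta/2$ for all of them. This gives the claim for all $c$ at once. ∎
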